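# GLOBAL OPTIMIZATION OF SCALAR CONSERVATION LAWS WITH NON-CONVEX FLUX BY FRONT-TRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimization of the initial data of a scalar conservation law on the real line. The objective function is of integral type, and neither it nor the flux has to be convex. For a fixed piecewise linear flux, we show that a control which is globally optimal up to ε, among all step functions with at most N jumps, can be computed with a number of operations polynomial in N/ε. For a fixed smooth flux with finitely many inflection points and no linear parts, the number is quasi-polynomial. The proof rests on a structural property of Front-Tracking solutions: every interaction is joined to the initial line by a polygonal line with few pieces, on each of which the state is constant.

**Mathematics Subject Classification.** 35L65, 49M25, 90C26, 90C39.

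**Keywords and phrases.** Global optimization, front-tracking, non-convex flux, dynamic programming.

## 1. INTRODUCTION

Non-convex flux functions occur in models of two-phase flow, sedimentation and traffic. To control such a model, or to fit it to measurements, one has to minimize a function of an entropy solution. This function is in general neither convex nor differentiable.

Gugat, Herty, Klar and Leugering [9] proposed to do the optimization within Dafermos' framework [7] of piecewise linear fluxes and piecewise constant data. For Riemann data they computed the one-sided derivatives of the objective function, without a convexity assumption. For convex fluxes a sensitivity calculus for general data is due to Ulbrich [18]. Derivatives give local information only. We show that Front-Tracking also leads to the *global* solution of the problem, with a guaranteed error, for any number of jumps and through all wave interactions.

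Global solutions are known for convex or concave fluxes and particular objective functions. They are obtained from backward constructions [1, 6, 14] or from convex programs [5], and they depend on the Lax–Oleinik formula, which is not available for non-convex fluxes. Moment relaxations [12] give lower bounds for more general equations. Enumeration is exponentially expensive: for a flux with one inflection point of finite order, the logarithm of the size of an ε-net of attainable profiles grows like a power of 1/ε [2]. We know of no earlier polynomial or quasi-polynomial bound for the optimization problem with a non-convex flux.

Our method never stores a profile. It cuts the solution along polygonal lines that can be described by few numbers. For a convex flux these are the straight backward characteristics. For one inflection point, Dafermos [8] found polygonal backward characteristics; see [4, 16] for the structure of solutions with general fluxes. Our main analytical result is a bound on the number of pieces that holds for any number of inflection points. It uses a variant of Marconi's length estimate [16]. The step from short paths in a planar graph to dynamic programming follows Robertson and Seymour [17] and Baker [3].

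In Section 2 we state the assumptions and recall Front-Tracking. Section 3 contains the main result and Section 4 the algorithm. The structural result is proved in Section 5 for piecewise linear fluxes and in Sections 6 and 7 for smooth fluxes. In Section 8 we derive the main result from it. Section 9 gives examples, and Section 10 a summary.

## 2. CAUCHY PROBLEM

We consider entropy solutions in the sense of Kruzhkov [13] of

$$y_t+f(y)_x=0,\qquad y(x,0)=u_0(x)\in[m,M]. \tag{1}$$

The flux satisfies one of the following assumptions.

**(P)** $f$ is continuous and piecewise linear on $[m,M]$, with $n$ pieces.

**(S)** $f'$ is Lipschitz continuous. There are points $m=c_0<c_1<\dots<c_{p+1}=M$ such that $f'$ is alternately strictly increasing and strictly decreasing on the intervals $[c_j,c_{j+1}]$, starting with either.

We use three standard facts, valid for Lipschitz fluxes with $|f'|<\Lambda$.

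* **(E1)** The total variation does not increase, and two solutions satisfy $\int_a^b|y-\tilde y|(x,t)\,dx\le\int_{a-\Lambda t}^{b+\Lambda t}|u_0-\tilde u_0|\,dx$; see [10, 13].
* **(E2)** Replacing $f$ by $F$ changes $y(\cdot,t)$ in $L^1$ by at most $t\,\|f'-F'\|_\infty TV(u_0)$; see [10, 15].
* **(E3)** A potential $Y$, with $Y_x=y$ and $Y_t=-f(y)$, is a viscosity solution of $Y_t+f(Y_x)=0$. Hence the uniform distance of two potentials does not increase in time; see [11].

**The working flux.** For small $h>0$ we choose a finite set of states $K\subset[m,M]$ whose consecutive elements have distances in $[h,2h]$. It contains $m$, $M$ and the breakpoints of $f$, respectively the points $c_j$. In case (P) we put $F=f$.

In case (S), let $\zeta$ be continuous with $\zeta(m)=0$, with $\zeta'=1$ where $f'$ increases and $\zeta'=-1$ where $f'$ decreases. Let $F$ be continuous with $F(m)=f(m)$, and with slope $f'(k)+h\zeta(k)$ between $k\in K$ and the next state. Then $\|F'-f'\|_\infty\le Ch$. Define the *zones*

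$$Z_0=K\cap[c_0,c_1],\qquad Z_j=K\cap(c_j,c_{j+1}]\quad(1\le j\le p).$$

At each state, $F'$ has a jump of modulus at least $h^2$, whose sign is constant on each zone and alternates between zones. We extend $F$ beyond $m$ and $M$ so that this holds at these two states too. The *type* of a state is *convex* or *concave* according to this sign. In both cases we fix $\Lambda>|f'|,|F'|$, independent of $h$.

**Front-Tracking.** For the flux $F$ and step data with values in $K$, the entropy solution is piecewise constant with values in $K$ [7, 10]. A Riemann problem with states $u_l<u_r$ is solved by the lower convex envelope of $F$ on $[u_l,u_r]$. Each maximal linear part of the envelope gives one front. For $u_l>u_r$ the upper concave envelope is used.

A *front* is a straight segment that extends from one interaction to the next. Its speed $\lambda$ is the slope of the chord of $F$ between its left state $k$ and its right state $k'$. It is *admissible*: the chord lies below $F$ if $k<k'$, and above $F$ if $k>k'$. In particular,

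$$F'_-(k')\le\lambda\le F'_+(k)\ \text{ if }k<k',\qquad F'_+(k')\le\lambda\le F'_-(k)\ \text{ if }k>k'. \tag{2}$$

At an interaction point we denote the incoming states, from left to right, by $u_l=w_0,w_1,\dots,w_r=u_r$, where $r\ge2$. The states $w_1,\dots,w_{r-1}$ are called *inner*. The incoming speeds are $\lambda_1>\dots>\lambda_r$. The *sector* of $w_i$ consists of the backward rays with slope $dx/dt\in[\lambda_{i+1},\lambda_i]$, where $\lambda_0=\infty$ and $\lambda_{r+1}=-\infty$. The outgoing states form a monotone sequence from $u_l$ to $u_r$. Any number of fronts may meet at one point.

**Lemma 2.1.** *If $u_0$ has $N$ jumps, there are $O(N|K|^2)$ fronts in total.*

*Proof.* Number the states consecutively and measure the total variation in these numbers. Initially it is at most $N|K|$. An interaction with non-monotone incoming states lowers it and creates at most $|K|$ fronts.

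If the incoming states increase, their chords form a concave polygon below $F$. Hence there is a single outgoing front, and the number of fronts present drops. The same holds for decreasing states. □

We shall use two symmetries. The reflection $x\mapsto-x$ replaces $F$ by $-F$ and exchanges the types. The reflection $(x,y)\mapsto(-x,-y)$ replaces $F$ by $F(-\,\cdot)$ and preserves the types. Both exchange left and right.

## 3. MAIN RESULT: GLOBAL MINIMIZATION OF THE OBJECTIVE FUNCTION

Let $x_1<x_2$, $T>0$ and $\beta\in[0,1]$. We consider

$$I(u_0)=\int_{x_1}^{x_2}\Big[g(x,y(x,T))+\int_0^TG(x,t,y(x,t))\,dt+g_0(x,u_0(x))\Big]dx+\beta\,TV(u_0), \tag{3}$$

where $y$ solves (1). The functions $g,G,g_0$ are measurable, bounded by $C_0$, and Lipschitz continuous with constant $C_0$ in their last argument.

Let $\mathcal U$ be the set of measurable functions with values in $[m,M]$ that are constant on $(-\infty,x_1)$ and on $(x_2,\infty)$. Let $\mathcal U_N\subset\mathcal U$ consist of the step functions with at most $N$ jumps. Their jump positions and values are free.

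An *operation* is an arithmetic operation or comparison of real numbers, an evaluation of $f'$, or an evaluation of the integral of $g$, $g_0$ or $G$, at a constant state, over an interval or a triangle. The breakpoints of $f$, respectively the points $c_j$, are given. The letter $C$ denotes constants that depend only on $f,m,M,x_1,x_2,T,C_0$.

**Theorem 3.1.** *Assume (P) or (S). Given $N\ge1$ and $0<\varepsilon\le\frac12$, the algorithm of Section 4 computes $u_0^*\in\mathcal U_N$ and a number $V^*$ with*

$$I(u_0^*)\le\inf_{\mathcal U_N}I+\varepsilon,\qquad \Big|V^*-\inf_{\mathcal U_N}I\Big|\le\varepsilon .$$

*The number of operations is at most*

* *$C(N/\varepsilon)^{O(n)}$ in case (P), with an absolute constant in the exponent;*
* *$(N/\varepsilon)^{C}$ in case (S) with $p=0$;*
* *$\exp(C\log^2(N/\varepsilon))$ in case (S) with $p=1$;*
* *$\exp(C\log^3(N/\varepsilon))$ in case (S) with $p\ge2$.*

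**Corollary 3.2.** *The infimum over $\mathcal U_N$ can be replaced by the infimum over $\mathcal U$ in the following cases.*

*(a) If $\beta>0$, with $N=\lceil C/(\beta\varepsilon)\rceil$.*

*(b) If $\beta=0$, $f$ is real analytic near $[m,M]$ and not affine, and $g_0$ is also $C_0$-Lipschitz in $x$, with $N=\lceil\varepsilon^{-C}\rceil$.*

**Remark 3.3.** A power of $1/\varepsilon$ cannot be avoided in this model, because the problem contains the minimization of an arbitrary Lipschitz function of one variable.

We now state the structural result. Fix $X>\max(|x_1|,|x_2|)+\Lambda T$. All fronts up to time $T$ lie in the trapezoid

$$\Omega=\{(x,t):0\le t\le T,\ |x|\le X+\Lambda(T-t)\}.$$

The *nodes* of a Front-Tracking solution are its interaction points in $\Omega$, the points where fronts reach $t=T$, and the two upper corners of $\Omega$.

**Definition 3.4.** A *path* is a polygonal line in $\Omega$ that runs strictly backward in time from a node to the initial line. Each of its straight pieces carries a label $k\in K$ such that, at all but finitely many points of the piece, $y=k$ on at least one side.

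The solution has *depth at most $d$* if every node has a path with at most $d$ pieces, and any two of these paths coincide, labels included, below any common point.

**Theorem 3.5.** *Let $u_0\in\mathcal U$ be a step function with values in $K$, and let $y$ be the solution for the flux $F$.*

*(a) In case (P), $y$ has depth at most $3n+1$.*

*(b) In case (S), let $h\le1/C$ and let the jumps of $u_0$ have mutual distances at least $h$. Then $y$ has depth at most $2$ if $p=0$, at most $C\log(1/h)$ if $p=1$, and at most $C\log^2(1/h)$ in general.*

## 4. DYNAMIC PROGRAMMING FOR THE CAUCHY PROBLEM

The algorithm assembles an approximate solution from tiles, and it records only the boundary of what has been assembled.

A *chain* is a finite integer combination of labelled segments $[P,Q;k]$ and labelled points $[P;k]$, where $P,Q\in\Omega$ and $k\in K$. We set $[Q,P;k]=-[P,Q;k]$ and $[P,P;k]=0$. The norm $\|\gamma\|$ of a chain is the sum of the moduli of its coefficients.

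Let $\eta>0$. Fix $C_1$ so that moving the vertices of a triangle in $\Omega$ by at most $\eta$ changes its signed area by at most $C_1\eta$. Extend $g,G,g_0$ by zero for $x\notin[x_1,x_2]$. There are four kinds of *tiles*.

1. A *cell* $(P,Q,R;k)$ is a triangle of signed area at least $-C_1\eta$. Its boundary is $[P,Q;k]+[Q,R;k]+[R,P;k]$. Its cost is the signed integral of $G(\cdot,\cdot,k)$.
2. A *front tile* $(P,Q;k,k')$ has an admissible pair of states $k,k'$ with speed $\lambda$, and $Q-P$ lies within $2\eta$ of the half-line $\{\tau(\lambda,1):\tau\ge0\}$. Its boundary is $[P,Q;k']-[P,Q;k]$. Its cost is zero.
3. A *border tile* $(P,Q;k)$ is a possibly degenerate segment of one side of $\Omega$, oriented counterclockwise. Its boundary is $-[P,Q;k]$, and on the bottom side we add $[Q;k]-[P;k]$. Its cost is the integral of $g_0(\cdot,k)$ on the bottom, that of $g(\cdot,k)$ on the top, and zero on the other sides.
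4. A *jump tile* $(P;k,k')$ has $P\in[x_1,x_2]\times\{0\}$. Its boundary is $[P;k']-[P;k]$. Its cost is $\beta|k-k'|$.

The boundary and cost of a finite family of tiles, with repetitions allowed, are obtained by summation. Let $P_-$ and $P_+$ be the lower left and lower right corners of $\Omega$. A *tiling* is a family whose boundary has the form $[P_+;k']-[P_-;k]$.

A family has *width at most $D$* if its boundary has norm at most $D$, and it is either a single tile or the disjoint union of two nonempty families of width at most $D$.

Choose a grid of $O(\eta^{-2})$ points of $\Omega$ that contains the corners, $(x_1,0)$ and $(x_2,0)$. We require it to be $\eta$-dense in $\Omega$ and in each side of $\Omega$. Let $V(\gamma,l,j)$ be the least cost of a family with grid vertices, width at most $D$, boundary $\gamma$ and $l$ tiles, of which $j$ are jump tiles. It is $+\infty$ if there is no such family. The parameters $h,D,L,\eta$ are fixed in Section 8.3.

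**Algorithm.**

1. Compute $V(\gamma,1,j)$ by listing all tiles.
2. For $l=2,\dots,L$, $0\le j\le N$ and $\|\gamma\|\le D$, compute
$$V(\gamma,l,j)=\min_{\gamma',\ 0<l'<l,\ j'}\big\{V(\gamma',l',j')+V(\gamma-\gamma',l-l',j-j')\big\}. \tag{4}$$
3. Let $V^*$ be the least of the values $V([P_+;k']-[P_-;k],l,j)$.
4. Trace back a minimizing tiling and read $u_0^*$ from its bottom tiles.

There are at most $(C|K|\eta^{-4})^D$ chains of norm at most $D$. Hence the number of operations is at most

$$(NL)^{O(1)}(C|K|/\eta)^{O(D)}. \tag{5}$$

## 5. DEPTH FOR PIECEWISE LINEAR FLUX FUNCTIONS

*Proof of Theorem 3.5 (a).* Let $m=b_0<\dots<b_n=M$ be the breakpoints of $f$. Give the state $b_j$ the *rank* $2j$, and the states in $(b_{j-1},b_j)$ the rank $2j-1$. Put $f'_-(m)=0$.

Sectors are defined at every point with $t>0$: there are two on a front and one away from the fronts. At each point we select the leftmost sector among those whose state has maximal rank. If its state is $u$, we move backward with slope $f'_-(u)$ and label $u$.

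This direction lies in the selected sector. For odd rank this follows at once from (2). For even rank the adjacent states are smaller than $u$, and (2) applies again. The selection stays the same until the ray meets a vertex or a new front. Since the rule depends only on the point, paths that meet coincide afterwards.

The rank does not decrease along a path, because each outgoing state lies between $u_l$ and $u_r$. While the rank is constant, so is the slope. For even rank the label is constant too.

A state $u$ of odd rank is never an intermediate outgoing state, since it is not a breakpoint. By (2), in the frame moving with speed $f'(u)$, an interval occupied by $u$ can only expand backward in time. So if $u$ lies along one side of a segment of slope $f'(u)$, it lies along that side of the whole backward prolongation. At a fixed odd rank the label therefore changes at most once, from the state on the right to the state on the left.

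Thus a path has at most $(n+1)+2n$ pieces. The paths of the upper corners are the slanted sides of $\Omega$. □

## 6. SOURCES AND LINKS

In this section and the next we assume (S). The argument of Section 5 would now give up to $C/h$ pieces. We construct instead segments that end only where a state has been exposed by a cancellation across an inflection point.

Let $u\in K$ be convex, and put $s=F'_-(u)<S=F'_+(u)$. For $\sigma\in[s,S]$ let

$$\phi(v)=F(v)-F(u)-\sigma(v-u).$$

**Definition 6.1.** An interaction point is a *source* of $u$ if $u$ is an outgoing state, $u_l\le u\le u_r$, and for some $\sigma\in[s,S]$ the following two conditions hold.

* We have $\phi\ge0$ on $[u_l,u_r]$.
* Some incoming state $w\notin[u_l,u_r]$, which is not a neighbour of $u$ in $K$, satisfies $\phi(w)\le0$.

We call $w$ a *witness*. For concave $u$ the definition is obtained by the reflection $x\mapsto-x$. Then $u_r\le u\le u_l$, and the signs of $\phi$ are reversed.

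If $u$ and all states strictly between $u$ and $w$ were convex, then $\phi(w)$ would be positive. Hence

$$\text{a state of the type opposite to }u\text{ lies strictly between }u\text{ and }w. \tag{6}$$

**Lemma 6.2.** *Let $u$ be convex. An interaction point is a source of $u$ in each of the following cases.*

*(a) $u$ is an outgoing state different from $u_l$ and $u_r$.*

*(b) $u=u_r$, all outgoing speeds are $\le\sigma$ and all incoming speeds are $\ge\sigma$. Here either $s<\sigma<S$, or $\sigma=s$ and $u_l\ne u_r$.*

*(c) $u=u_l$, all outgoing speeds are $\ge\sigma$ and all incoming speeds are $\le\sigma$. Here either $s<\sigma<S$, or $\sigma=S$ and $u_l\ne u_r$.*

*Proof.* (a) Since $u$ is convex, it is a vertex of a lower convex envelope, and $u_l<u<u_r$. Choose $\sigma$ strictly between the two adjacent outgoing speeds. Then $s<\sigma<S$, and $\phi>0$ on $[u_l,u_r]\setminus\{u\}$.

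Suppose there is no witness. Then $\phi(w_i)>0$ whenever $w_i\ne u$. By admissibility, no increasing incoming front has $u$ strictly between its states. So there is an incoming front $(w,u)$ with $w<u$, and further right one of the form $(u,w')$ with $w'>u$. The first has speed $<\sigma$ and the second has speed $>\sigma$. This contradicts the ordering of the incoming speeds.

(b) By (2), an outgoing front with right state $u$ and speed $<S$ is increasing. Hence $u_l\le u$, and $\phi\ge0$ on $[u_l,u]$. A neighbour of $u$ at which $\phi\le0$ belongs to this interval.

Suppose there is no witness. Then $\phi(w_i)\ge0$ for all $i$, with equality only if $w_i\in[u_l,u_r]$. Put $j=r$ if $\lambda_r>\sigma$, and $j=r-1$ if $\lambda_r=\sigma$. Then $j\ge1$, $\phi(w_j)=0$ and $\lambda_1,\dots,\lambda_j>\sigma$.

If $w_{i-1}<w_j\le w_i$ for some $i\le j$, then the chord of $\phi$ over $[w_{i-1},w_i]$ is strictly increasing and is $\le0$ at $w_j$. This gives $\phi(w_{i-1})<0$, which is excluded. Hence $w_0,\dots,w_j\ge w_j$. Since also $w_j\ge u_l=w_0$, we have $w_j=w_0$ and $j\ge2$. Now (2) gives $\lambda_1\le F'_+(w_0)\le\lambda_j$, a contradiction.

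(c) This follows from (b) by the reflection $(x,y)\mapsto(-x,-y)$. □

Consider a sector with state $u$ at an interaction point $Q$. A *link* for it is a segment that starts at $Q$ in this sector and ends on the initial line or at a source of $u$. We require that it is either a front or has no interior point on a front.

**Lemma 6.3.** *One can choose a link for every sector of every interaction point so that distinct links meet only at end points.*

*Proof.* We treat the sectors one after another. The fronts and the links already chosen are called *obstacles*, and their end points *vertices*. Consider the sector of $u=w_i$ at $Q$. By symmetry let $u$ be convex. By (2), $\lambda_{i+1}\le S$ and $\lambda_i\ge s$.

Suppose $\lambda_{i+1}=S$. Then the front on the right of the sector is a link. Indeed, if its lower end is an interaction point, then either Lemma 6.2 (a) applies, or $u=u_l$ there and (c) applies with $\sigma=S$, by (2). The case $\lambda_i=s$ is symmetric.

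Otherwise we take a backward ray from $Q$ with slope $\sigma\in(s,S)\cap(\lambda_{i+1},\lambda_i)$ that meets no further vertex. If it reaches the initial line without meeting an obstacle, it is a link. If not, let $e$ be the first obstacle it meets, and let $\lambda_e$ be its slope. By symmetry assume $\lambda_e>\sigma$. Then $u$ is the state on the left of $e$, and $\lambda_e\le S$. For a front this is (2), and all links for $u$ that we construct have slopes in $[s,S]$.

Now increase $\sigma$. The point of intersection slides down $e$. Let $\sigma^*<\lambda_e$ be the first slope for which the segment from $Q$ to $e$ contains a vertex other than $Q$. The interior of the triangle swept out meets no obstacle, since obstacles do not cross. Let $Q'$ be the first such vertex, seen from $Q$.

*Case 1: $Q'\notin e$.* There is no front near $Q'$ on the right of the segment. So Lemma 6.2 (b) applies with $\sigma^*$, and $QQ'$ is a link.

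*Case 2: $Q'$ is the lower end of $e$.* If $Q'$ is on the initial line or is a source of $u$, then $QQ'$ is a link. Assume it is neither. Then no earlier link for the state $u$ has its lower end at $Q'$, so $e$ is a front. By Lemma 6.2 (a), $u=u_l$ at $Q'$ and $e$ is the leftmost outgoing front. In particular $QQ'$ is not a front, and $\sigma^*<\lambda_i$.

By Lemma 6.2 (c) with $\sigma=\lambda_e$, the leftmost incoming front at $Q'$ is faster than $e$. Hence a ray from $Q$ with slope slightly above $\sigma^*$ first meets an obstacle with upper end $Q'$ and slope greater than $\lambda_e$. We repeat the argument with this ray and this obstacle. The lower end of the obstacle becomes earlier each time, so the process stops. □

## 7. DEPTH FOR SMOOTH FLUX FUNCTIONS

We show that from every interaction point $Q_0$ a short sequence of links leads to the initial line.

Start in any sector of $Q_0$, with state $z_0$. Given a sector of $Q_{i-1}$ with state $z_{i-1}$, follow its link to $Q_i$. If $Q_i$ is on the initial line, stop. Otherwise fix a slope $\sigma_i$ and a witness $w$ for the source $Q_i$, and define *step $i$* as follows.

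* It is a *right step* if $z_{i-1}$ is convex and $w>z_{i-1}$, or if $z_{i-1}$ is concave and $w<z_{i-1}$. Then we put $v=u_r$.
* Otherwise it is a *left step*, and we put $v=u_l$.

In both cases $v$ lies between $z_{i-1}$ and $w$. If $w$ and $z_{i-1}$ have opposite types, we put $z_i=w$ and continue in a sector of $w$. If not, we put $z_i=v$ and continue in the rightmost sector after a right step, and in the leftmost sector after a left step. Both reflections preserve this construction and exchange right and left steps.

If $p=0$, there are no sources by (6), so one link suffices.

### 7.1. Steps across one inflection point

**Lemma 7.1.** *Consider consecutive steps whose starting states and witnesses all lie in $Z_{j-1}\cup Z_j$. Then the intervals between $z_{i-1}$ and $z_i$ are nested and increasing, and there are at most $C\log(1/h)$ such steps.*

*Proof.* Number the steps from $1$. By (6) each witness lies in the other zone, so it equals $z_i$. By symmetry let $Z_{j-1}$ be convex. On the convex hull $H$ of the two zones, the function $\psi=\max_HF'-F'$ first decreases and then increases. It vanishes between two consecutive states and is at least $h^2$ elsewhere.

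For $\mu\ge0$ let $J(\mu)$ be the closure of $\{\psi\le\mu\}\subset H$. Let $\ell(\mu)$ be its length, and let $A(\mu)=\int_H(\mu-\psi)_+$. Put $\mu_i=\max_HF'-\sigma_i$, $\ell_i=\ell(\mu_i)$ and $A_i=A(\mu_i)$. Then $z_{i-1}\in J(\mu_i)$, and $\psi\ge\mu_i$ on the side of $z_{i-1}$ away from $z_i$.

Let $H_i$ be the interval between $z_{i-1}$ and $z_i$. For both types, the inequality for the witness reads

$$\int_{H_i}(\psi-\mu_i)\ge0 .$$

Since $\psi$ is not constant on $H_i$, it follows that $z_i\notin J(\mu_i)$. So $H_i$ contains $\{\psi<\mu_i\}$, and $A_i\le\int_{H_i}(\psi-\mu_i)_+$.

If there is a further step, then $z_i\in J(\mu_{i+1})$. Hence $\mu_{i+1}>\mu_i$ and $H_i\subset J(\mu_{i+1})$. As $z_{i+1}\notin J(\mu_{i+1})$, this gives $H_i\subset H_{i+1}$. Moreover,

$$A_i\le(\mu_{i+1}-\mu_i)(\ell_{i+1}-\ell_i),\qquad A_{i+1}\ge A_i+\ell_i(\mu_{i+1}-\mu_i).$$

With $\theta=(\ell_{i+1}-\ell_i)/\ell_i>0$ we obtain

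$$A_{i+1}\ell_{i+1}\ge(1+1/\theta)(1+\theta)A_i\ell_i\ge4A_i\ell_i .$$

Finally $\mu_2\ge h^2$, so $A_2\ell_2\ge h^4$, while $A_i\ell_i\le C$. □

This settles the case $p=1$.

### 7.2. Counting oscillations

Let $W(t)=(a+\Lambda t,a'-\Lambda t)$ be a shrinking window. The *profile* at time $t$ is the sequence of the states of $y(\cdot,t)$ in $W(t)$.

Let $B\subset[m,M]$ be a closed interval. An entry of the profile is *low* if it is $\le\min B$, and *high* if it is $\ge\max B$. If we disregard all other entries, the profile splits into alternating maximal *blocks* of low and of high entries. Let $N_B(t)$ be their number.

The profile changes by two kinds of moves: an entry is deleted, or a value is inserted that lies between its two neighbours. At an interaction the inner states are deleted first, and then the outgoing states are inserted. No move increases $N_B$. A move that preserves $N_B$ destroys no block, so all blocks keep their numbers.

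The next lemma is a Front-Tracking version of the length estimate in [16].

**Lemma 7.2.** *Let $\xi_1<\xi_2<\xi_3$ be equally spaced interior points of $B$, and let $\Delta=F(\xi_1)-2F(\xi_2)+F(\xi_3)$. Then*

$$(N_B(t)-1)\,t\,|\Delta|\le C\,|W(0)|.$$

*Proof.* By continuity we may assume $\xi_j\notin K$. A *crossing* is a front together with a level $\xi_j$ between its states. At a fixed time the crossings are ordered along the graph of $y$. Between any two consecutive blocks at time $t$ we choose one crossing of each level. This gives $N_B(t)-1$ triples that do not interlace.

Follow each crossing backward along its front. At an interaction, pass to the first incoming front that crosses the same level. This rule is injective and preserves the order, so the triples never interlace. They stay in the window.

Let $Y$ be a potential, and put $\Phi_j=Y-\xi_jx+F(\xi_j)t$. For a triple with positions $X_j(\tau)$ let

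$$E(\tau)=\Phi_1(X_1,\tau)-2\Phi_2(X_2,\tau)+\Phi_3(X_3,\tau).$$

Then $|E(\tau)-\tau\Delta|\le C\operatorname{diam}\{X_1,X_2,X_3\}$. At any time the diameters of all triples sum to at most $|W(0)|$.

Along a front that crosses $\xi_j$, the derivative of $\Phi_j$ is the difference between $F$ and the chord at $\xi_j$. Its modulus is half the rate at which the front dissipates the entropy $|y-\xi_j|$. The total dissipation of this entropy in the window is at most $(M-m)|W(0)|$. Hence the sum of $|E(t)-E(0)|$ over all triples is at most $C|W(0)|$, and the assertion follows. □

### 7.3. Several inflection points

**Constants.** Let $\rho=\frac1{10}\min_j(c_{j+1}-c_j)$, and let $c$ be one of $c_1,\dots,c_p$. A step that starts at a state $z$ with $|z-c|\le\rho$ is *inward* if $z\le c$ and $w>z$, or if $z>c$ and $w<z$. Otherwise it is *outward*. For a given $c$, either all inward steps are right steps and all outward steps are left steps, or conversely. By (6), an outward step has $|w-c|\ge10\rho$.

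For each $a\in(0,\rho]$ there is $a^*\in(0,a/2]$ such that, for small $h$,

$$\text{an inward step with }|z-c|\le a^*\text{ has }|v-c|\le a/2. \tag{7}$$

To see this, let for instance $z\le c$ be convex. Then $\phi\ge0$ on $[z,v]$. But as $z\to c$ and $h\to0$, the value $\phi(c+a/2)$ tends to $f(c+a/2)-f(c)-f'(c)a/2<0$.

Put $\rho_1=\rho^*$ and $\rho_2=\rho_1^*$. Divide $[m,M]$ into closed *bands* $B$ of equal length $b\le\rho_2/4$. Every subinterval of length $2b$ contains a band. None of these constants depends on $h$.

**Quiet stretches.** Let $(x_0,t_0)$ be one of the points $Q_i$. We count the subsequent steps that occur at times greater than $t_0/2$. They lie in the window $|x-x_0|<\Lambda(2t_0-t)$.

Since $f$ is not affine on any band, Lemma 7.2 gives $\sum_BN_B(t)\le C$ for $t\in[t_0/2,t_0]$ and small $h$. So the numbers $N_B$ change at no more than $C$ of these times. Apart from at most $C$ steps, the steps therefore form at most $C$ *quiet stretches*. These are runs of consecutive steps such that no $N_B$ changes in the closed time interval that they span.

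Along the link with state $z_i$ we *mark* the corresponding entry of the profile. It is not deleted there, because a link has no interaction in its interior. Let $\nu_B$ be the number of blocks in the initial part of the profile that ends with the mark.

Let $U\supset B$ be an interval that contains the marked state. The *exit* is the first entry to the right of the mark that is not in $U$. It is low or high. Let $\kappa$ be the number of its block, and put $\kappa=N_B$ if there is no exit. Then $\kappa\ge\nu_B$.

Below, "just before" and "just after" an interaction refer to the time $t$.

**Lemma 7.3.** *In a quiet stretch the following hold.*

*(a) Every step has $|w-v|<2b$.*

*(b) Backward in time, $\nu_B$ does not decrease along links and right steps. It increases at a right step $i$ if $B$ lies between $z_{i-1}$ and $z_i$.*

*(c) Forward in time, $\kappa$ does not decrease along links with state in $U$, nor at right steps with $z_{i-1},z_i\in U$.*

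*(d) Let $z_i\in U$, and let some incoming state at $Q_i$ to the right of the mark lie outside $U$. Then $\kappa\le\nu_B+1$ just before $Q_i$.*

*Proof.* (a) Otherwise a band separates the inner state $w$ from both $u_l$ and $u_r$. The interaction would destroy the block of $w$.

(b) Along a link, the initial part of the profile changes only by the two kinds of moves. At a right step it ends with $u_l,w_1,\dots,z_i$ just before $Q_i$. Just after $Q_i$ it ends with a monotone sequence $u_l,\dots,z_{i-1}$. The state $z_{i-1}$ lies between $u_l$ and $z_i$. So the earlier part has at least as many blocks as the later part with $z_i$ appended, which gives both assertions.

(c) The blocks keep their numbers. If the exit is deleted, the new exit lies further right or does not exist. An insertion can create a new exit only immediately before the old one and on the same side of $U$, hence in the same block.

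At a right step, first move the mark to the right, to $u_r=v\in U$. This does not lower $\kappa$. Then perform the interaction. Finally move the mark to the left, to $z_{i-1}$. It passes only through entries in $U$, so the exit does not change.

(d) The exit is an incoming state. If $\kappa\ge\nu_B+2$, block number $\nu_B+1$ lies strictly between the mark and the exit. It then consists of inner states and would be destroyed. □

We say that there is a *reversal at $i$* if one of the steps $i,i+1$ is a right step and the other a left step.

**Lemma 7.4.** *If there is a reversal at $i$ in a quiet stretch, then step $i+1$ has $|v-z_i|<2b$.*

*Proof.* By the two reflections we may assume that step $i$ is a left step and that $u=z_i$ is convex. Suppose that step $i+1$ has $v\ge u+2b$. Choose a band $B\subset[u,v]$ and put $U=[u,M]$.

Just after $Q_{i+1}$ the mark is low, and it is followed by increasing entries up to the high entry $v$. So $\kappa>\nu_B$. By Lemma 7.3 (b) and (c) this still holds just before $Q_i$.

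At $Q_i$ there is an incoming state smaller than $u$ to the right of the mark:

* If $z_{i-1}$ is concave, then $u_r\le z_{i-1}\le z_i$. The last inequality is strict, since the types differ.
* If $z_{i-1}$ is convex, it has the same type as $z_i$. By construction the mark is then the leftmost incoming state $u_l$, and the witness is smaller than $u_l$.

Hence the exit is low, like the mark, so that $\kappa\ge\nu_B+2$. This contradicts Lemma 7.3 (d). □

**Lemma 7.5.** *A quiet stretch contains at most $C\log(1/h)$ steps after a reversal.*

*Proof.* Let there be a reversal at $i$. By symmetry let step $i$ be a left step. By Lemmas 7.4 and 7.3 (a), step $i+1$ has $|w-z_i|<4b$. By (6), $z_i$ lies within $4b\le\rho_2$ of an inflection point $c$, and step $i+1$ is inward. So the inward steps at $c$ are the right steps.

Put $U=[c-\rho,c+\rho]$. An outward step from $U$ has $|v-c|>9\rho$. This has two consequences. First, $z_{i-1}\notin U$, because step $i$ is a left step that ends near $c$. Second, by Lemma 7.4, a step from $U$ that follows a right step is inward.

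Let $l>i$ be the first index with $|z_l-z_{l-1}|\ge2b$. By (7) and Lemma 7.3 (a), an inward step from within $\rho_2$ of $c$ has its witness within $\rho_1$ of $c$. It therefore ends at this witness, on the other side of $c$. Likewise an inward step from within $\rho_1$ ends at a witness within $\rho$. Inductively, as far as the stretch extends,

$$|z_i-c|,\dots,|z_{l-1}-c|\le\rho_2,\qquad |z_l-c|\le\rho_1,\qquad |z_{l+1}-c|\le\rho .$$

Thus the steps $i+1,\dots,l+1$ are right steps within $U$, and Lemma 7.1 applies to them. If there is no such $l$, it applies to all remaining steps of the stretch. It therefore suffices to show that the stretch does not contain step $l+1$.

Suppose it does. By Lemma 7.1 the steps $l$ and $l+1$ cross a common band $B\subset U$. Let $\nu^*$ be the value of $\nu_B$ just before $Q_i$. By Lemma 7.3 (b), just before $Q_{l+1}$ we have $\kappa\ge\nu_B\ge\nu^*+2$. By (c), $\kappa\ge\nu^*+2$ holds just before $Q_i$ as well.

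But at the left step $i$, the state $z_{i-1}\notin U$ lies between $z_i$ and $u_r$. Hence $u_r\notin U$, and we have a contradiction to Lemma 7.3 (d). □

*Proof of Theorem 3.5 (b).* In a quiet stretch, all steps up to the first reversal have the same direction, say right. By Lemma 7.3 (b), each of them with $|z_i-z_{i-1}|\ge2b$ increases $\sum_B\nu_B$. So there are at most $C$ such steps.

Each other step has $|w-z_{i-1}|<4b$. By (6), a run of consecutive steps of this kind stays near one inflection point, and Lemma 7.1 bounds its length. Together with Lemma 7.5, a quiet stretch has at most $C\log(1/h)$ steps.

Hence the time is halved after at most $C\log(1/h)$ steps. No interaction occurs before the time $h/(2\Lambda)$. So the initial line is reached after at most $C\log^2(1/h)$ links. For $p\le1$ the better bounds were obtained above.

At each interaction point with $t<T$, now select the first link of a shortest sequence of links to the initial line, and label it with the state of its sector. At the nodes with $t=T$, select an incoming front or a slanted side of $\Omega$. By Lemma 6.3, the resulting paths have the properties in Definition 3.4. □

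## 8. PROOF OF THEOREM 3.1

Let $I_F$ be the objective function (3) for the flux $F$.

### 8.1. From tilings to controls

**Lemma 8.1.** *Let $L\eta\le1$. The bottom tiles of a tiling with at most $L$ tiles and at most $N$ jump tiles define a control $u_0\in\mathcal U_N$, and*

$$I_F(u_0)\le\text{cost}+CN\sqrt{L\eta}.$$

*Proof.* By the condition on the labelled points, the bottom tiles cover the bottom exactly once. They define $u_0$, which we extend by constants. If $u_0$ jumps from $k$ to $k'$ at $P$, the jump tiles at $P$ have total boundary $[P;k']-[P;k]$. Hence $u_0\in\mathcal U_N$, and the jump tiles cost at least $\beta\,TV(u_0)$.

If labels are disregarded, the front tiles have zero boundary. So the oriented boundaries of the cells add up to the sum of the border segments. This sum is a cycle in $\partial\Omega$ with multiplicity one on the bottom, so it equals $\partial\Omega$. Hence the top is covered exactly once, and the signed characteristic functions of the cells add up to that of $\Omega$ almost everywhere.

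Let $y$ be the solution for $F$ and $u_0$. We compare it with the tiling by Kruzhkov's method. Let $\chi_\theta$ be a mollifier in $x$ of width $\theta\le1$, and put

$$e_k=\chi_\theta*|y-k|,\qquad q_k=\chi_\theta*\big(\operatorname{sgn}(y-k)(F(y)-F(k))\big).$$

These functions are Lipschitz continuous with constant $CN/\theta$. They satisfy $|q_k|\le\Lambda e_k$ and $\partial_te_k+\partial_xq_k\le0$. Define a linear functional on chains by

$$\mathcal L[P,Q;k]=\int_P^Q(T+1-t)(e_k\,dx-q_k\,dt),\qquad \mathcal L[P;k]=0 .$$

Its values on the boundaries of all tiles add up to zero. We bound them from below.

* For a cell, Green's formula gives at least $\iint e_k-CN\eta/\theta$, where the integral over the triangle is unsigned. The error term covers cells of negative area.
* For a front tile, admissibility is equivalent to Kruzhkov's jump inequality for every constant. Taking the values of $y$ as constants and averaging gives $\lambda(e_{k'}-e_k)-(q_{k'}-q_k)\ge0$. So the value is at least $-C\eta$.
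* A tile on a slanted side gives a nonnegative value, and a top tile gives $\int e_k\,dx$.
* The bottom tiles together give at least $-C\theta\,TV(u_0)\ge-CN\theta$.

Let $y_\theta=\chi_\theta*y$. Since $|y_\theta-k|\le e_k$, we obtain

$$\sum_{\text{cells}}\iint|y_\theta-k|+\sum_{\text{top tiles}}\int|y_\theta-k|\le CN(\theta+L\eta/\theta).$$

Also $\|y_\theta(\cdot,t)-y(\cdot,t)\|_{L^1}\le CN\theta$. The covering properties and the Lipschitz continuity of $g$ and $G$ now give the assertion, with $\theta=\sqrt{L\eta}$. □

### 8.2. From controls to tilings

**Lemma 8.2.** *Let $u_0\in\mathcal U_N$ have values in $K$, and let its solution for $F$ have depth at most $d$. Then there is a tiling with grid vertices and width $O(d)$ that has at most $L=O(d^2N|K|^2)$ tiles, at most $N$ jump tiles, and cost at most $I_F(u_0)+CL\eta$.*

*Proof.* We first allow arbitrary vertices in $\Omega$.

*Step 1: An exact tiling.* The fronts, the paths and $\partial\Omega$ form a plane straight-line graph. By Lemma 2.1 it has $O(dN|K|^2)$ vertices. Complete it to a triangulation of $\Omega$ without new vertices. The edges on paths inherit their labels. Label every other edge $e$ with an adjacent state. In both cases the label is denoted by $k_e$.

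For an oriented edge $e=PQ$ off the bottom, put $\langle e\rangle=[P,Q;k_e]$. On the bottom put $\langle e\rangle=[Q;u_0(Q+)]-[P;u_0(P+)]$.

Each triangle gives a positively oriented cell, labelled by the value of $y$. If a side carries a different label, it lies on a front, and we add the corresponding front tile. If a side lies on the bottom, we add its border tile, and also a jump tile if $u_0$ jumps at its right end. This group of at most six tiles has the boundary $\sum\langle e\rangle$, taken over the three sides.

All groups, together with the remaining border tiles, form a tiling of cost $I_F(u_0)$.

*Step 2: The order of assembly.* The path edges and the bottom edges form a spanning tree. Let $\tau(P,Q)$ be the sum of $\langle e\rangle$ along the tree from $P$ to $Q$. The bottom terms telescope. So after collinear segments with equal labels have been joined, $\tau(P,Q)$ has norm at most $2d+2$.

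An edge $e=PQ$ outside the tree closes a cycle with the tree. Let $\mathcal D_e$ be the set of triangles inside this cycle. For a tree edge let $\mathcal D_e$ be empty. The groups belonging to $\mathcal D_e$ have the total boundary $\pm(\langle e\rangle+\tau(Q,P))$.

The edges outside the tree form a spanning tree of the dual graph, which we root at the exterior face. Hence, if $PQR$ is the triangle of $\mathcal D_e$ adjacent to $e$, then $\mathcal D_e$ is the disjoint union of this triangle, $\mathcal D_{PR}$ and $\mathcal D_{RQ}$. This assembles every $\mathcal D_e$ recursively.

For the same reason, $\Omega$ is the disjoint union of the sets $\mathcal D_e$ for the edges $e=PQ$ of $\partial\Omega$ off the bottom. We take them counterclockwise, from $P_+$ to $P_-$. With the border tile of $e$ added, $\mathcal D_e$ has the boundary $\tau(Q,P)$. So the successive unions have the boundaries $\tau(Q,P_+)$.

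We have thus built the tiling by unions of two families at a time, and every boundary that occurs has norm $O(d)$ after joining.

*Step 3: Joining segments by tiles.* Let two chains $\gamma,\gamma'$ agree after subdivision of their segments. Write $\gamma'-\gamma$ as a sum of at most $\|\gamma\|+\|\gamma'\|$ terms $[P,Q;k]$. For each line and each label, the end points of these terms cancel. Choose a point $O\in\Omega$ on each line. Then the cells $(O,P,Q;k)$ have zero area and total boundary $\gamma'-\gamma$.

After each union in Step 2 we can therefore restore the joined form of the boundary by adding $O(d)$ cells of zero cost, one at a time. The resulting tiling has width $O(d)$ and $O(d^2N|K|^2)$ tiles.

*Step 4: Rounding.* Move each vertex to a nearest grid point, on the same side of $\Omega$ if it lies on one. This acts linearly on chains and does not increase their norm. Tiles remain tiles, and the cost of each changes by at most $C\eta$. □

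### 8.3. Choice of the parameters

By (E2), $|I-I_F|\le CNh$ on $\mathcal U_N$. Given $u_0\in\mathcal U_N$, round its values to $K$ and its jump positions to a uniform partition of $[x_1,x_2]$ with mesh in $[h,2h]$. By (E1), this increases $I_F$ by at most $CNh$. Theorem 3.5 applies to the rounded control.

Let $d$ be the depth bound of that theorem, and take $D=O(d)$ and $L$ from Lemma 8.2. Lemmas 8.1 and 8.2 give

$$V^*\le\inf_{\mathcal U_N}I+C(Nh+L\eta),\qquad I(u_0^*)\le V^*+CN\big(h+\sqrt{L\eta}\big).$$

Choose $h=\varepsilon/(C'N)$ with $C'$ large, and $\eta=h^2/L$. Then both error terms are at most $\varepsilon/2$.

The numbers $|K|$, $L$ and $1/\eta$ are at most $C(N/\varepsilon)^{O(1)}$. So (5) is at most $(CN/\varepsilon)^{O(d)}$. Inserting the four bounds for $d$ proves Theorem 3.1. □

### 8.4. Proof of Corollary 3.2

It suffices to show $\inf_{\mathcal U_N}I\le\inf_{\mathcal U}I+C\varepsilon$ and then to rescale $\varepsilon$.

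(a) A control that is at least as good as a constant one has $TV(u_0)\le C/\beta$. Replace it by its averages on $N-1$ equal parts of $[x_1,x_2]$. This does not increase the total variation, and it changes $u_0$ in $L^1$ by at most $C/(\beta N)$. Now apply (E1).

(b) The function $f''$ has finitely many zeros, all of finite order. So (S) holds. Moreover there is $q\geq 2$ such that every interval of length $b$ contains three equally spaced interior points at which the second difference of $f$ has modulus at least $b^q/C$.

Divide $[m,M]$ into bands of length $b$. If $|y(x+\theta,t)-y(x,t)|\ge2b$, then for some band a new block begins in $[x,x+\theta]$. Hence Lemma 7.2 gives, for $0<\theta\le1$ and sufficiently small $h$,

$$\int_{x_1}^{x_2}|y(x+\theta,t)-y(x,t)|\,dx\le Cb+\frac{C\theta}{t\,b^{q+1}}. \tag{8}$$

By (E1) and (E2), this passes to the solutions of (1) with data in $\mathcal U$.

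Given $u_0\in\mathcal U$, round its values to a mesh of size $\delta$. This changes $I$ by at most $C\delta$. Then divide $[x_1,x_2]$ into $O(1/\delta)$ intervals of length at most $\delta$, and rearrange the control increasingly on each of them. The result has $O(\delta^{-2})$ jumps. The rearrangement changes the integral of $g_0$ by at most $C\delta$.

Let $y$ and $\tilde y$ be the solutions before and after the rearrangement. Their potentials differ by at most $C\delta$ initially, and by (E3) at all times. So their averages over $[x,x+\theta]$ differ by at most $C\delta/\theta$. With (8),

$$\int_{x_1}^{x_2}|y-\tilde y|(x,t)\,dx\le C\Big(b+\frac{\theta}{t\,b^{q+1}}+\frac\delta\theta\Big).$$

Take $b$ of order $\varepsilon$, $\theta=\varepsilon^{q+3}$ and $\delta=\varepsilon^{q+4}$. The right-hand side is at most $C\varepsilon$ for $t\ge\varepsilon T$. Earlier times contribute at most $C\varepsilon$ to $I$. □

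## 9. EXAMPLES

### 9.1. Application to traffic flow problems

Let $f$ be a piecewise linear fundamental diagram, which need not be concave. Let $y_d$ be a density measured on a subset $\mathcal O$ of $[x_1,x_2]\times[0,T]$. Take $G(x,t,k)=|k-y_d(x,t)|$ on $\mathcal O$ and $G=0$ elsewhere. Theorem 3.1 determines, up to $\varepsilon$, the best fit among all initial densities with at most $N$ jumps. The effort is polynomial in $N/\varepsilon$, although there are $2N+1$ continuous decision variables.

### 9.2. Application to the Buckley–Leverett equation

The flux $f(y)=y^2/(y^2+(1-y)^2)$ is analytic and has one inflection point in $[0,1]$. Let $y_d$ be a measurable target with values in $[0,1]$. Take $g(x,k)=|k-y_d(x)|$, $G=g_0=0$ and $\beta=0$. Then $\inf_{\mathcal U}I$ is the distance in $L^1(x_1,x_2)$ from $y_d$ to the set of profiles attainable from $\mathcal U$.

By Corollary 3.2 (b), this distance and a control that realizes it can be computed up to $\varepsilon$ with $\exp(C\log^2(1/\varepsilon))$ operations. No description of the attainable set is needed. A gravity term may create further inflection points, and the bound then becomes $\exp(C\log^3(1/\varepsilon))$.

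## 10. SUMMARY

We showed that Front-Tracking solutions have small depth under assumption (P) or (S). This reduces the global optimization of the initial data to the recursion (4). The effort is polynomial for each fixed piecewise linear flux, and quasi-polynomial for each fixed flux that satisfies (S).

The exponents are large, so the result is a complexity bound and not yet a practical code. We do not know whether a polynomial bound holds for smooth non-convex fluxes. Source terms, boundary controls and fluxes outside (P) and (S) are not covered.
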